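# On the Number of User Types in Context-Dependent Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In context-dependent clustering of bandits, each of $n$ users has a preference vector in $\mathbb R^d$, and each item sorts the users into a few clusters of equal mean payoff. We ask how many different preference vectors such a population can contain. With $m$ clusters per item and one-hot items, the answer is $m^d$. We show that for bounded $m$ it is only polynomial in $d$ once the items are sub-Gaussian and well conditioned. Neither independent features nor a gap between clusters is needed. The proof goes through a Littlewood–Offord-type theorem: a sub-Gaussian vector has only polynomially many linear marginals that usually fall in a short list, even when the list depends on the vector. As a consequence, for bounded $m$ and a bounded number of items per round, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{(n+d)T})$, whereas one-hot items with the same covariance force $\Omega(\sqrt{ndT})$.

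## 1. Introduction

A recommender saves on exploration whenever the feedback of one user can be used to serve another. The simplest bandit models of this effect divide the users, once and for all, into groups with identical tastes. Gentile et al. (2017) proposed a looser model in which each item induces its own partition, so that two users may agree on one item and disagree on the next. The leading term in the regret of their algorithm CAB depends on the population only through $\mathbb E[m(X)]$, the expected number of clusters induced by a random item $X$.

The attraction of this model is that $\mathbb E[m(X)]$ may be far smaller than the number $N$ of user *types*, that is, of distinct preference vectors. How much smaller depends on the items. If they are coordinate vectors, then $m$ clusters per item leave room for $m^d$ types, and every newcomer has $d$ unrelated opinions to be discovered. If they have a density, then a random item separates all the types, and $N=\mathbb E[m(X)]$. The stochastic analysis of CAB concerns a third kind of distribution: sub-Gaussian items with a full-rank second moment. These may be discrete, and their features may be strongly dependent. How many types do they allow?

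In this paper we show that they allow few. Let $\bar m$ bound $\mathbb E[m(X)]$, and let $\kappa$ measure the sub-Gaussian parameter of $X$ relative to its variance. We prove that
$$N\le(2d)^{(2\bar m)^{O_\kappa(1)}}.$$
Random sign vectors allow $\binom d{m-1}$ types with $m$ clusters, so polynomial growth in $d$ is the right answer. Under the gap assumption of Gentile et al., a second argument gives $\log N=O(\kappa^2\bar m)$ up to logarithmic factors, which is the right dependence on $\bar m$.

We prove the first bound in a form that tolerates errors, and this lets a learner exploit it. A few users determine a dictionary of polynomial size containing all the others, so that each further user has $O(\log d)$ unknown bits. For bounded $\bar m$, $\kappa$ and number of items per round, we obtain regret $\tilde O(\sqrt{(n+d)T})$ without any gap, and we prove a matching lower bound. With a gap, $n$ leaves the $\sqrt T$ term altogether. The results are statistical: our algorithm takes exponential time.

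### 1.1. Related Work

Sequential clustering of users goes back to Maillard & Mannor (2014) and Gentile et al. (2014), where the partition is the same for all items. In that setting, Li et al. (2025) obtain regret $\tilde O(nd/(\gamma^2\lambda)+d\sqrt{NT})$, where $\gamma$ is a Euclidean gap and $\lambda$ is the least eigenvalue of $\mathbb E[XX^\top]$. Lu & Zhang (2026) obtain the optimal gap-free rate for a fixed partition and featureless arms. Both bounds grow with $N$. For context-dependent partitions and $c$ items per round, Gentile et al. (2017) give
$$\tilde O\Big(\frac{c\,n^2d^{3/2}}{\lambda^2\gamma^2}+d\sqrt{c\bar mT}\Big).\tag{1}$$
They reduce the powers of $d$ by assuming sparse users. We make no such assumption, and we know of no earlier study of $N$ in their model.

For random sign vectors, a marginal with a large atom must be sparse (Erdős, 1945). Rao & Yehudayoff (2018) prove anti-concentration in most directions for large subsets of the cube. For general distributions, typical marginals are nearly Gaussian under mild conditions (Diaconis & Freedman, 1984), but this does not count the exceptional directions. Reverse Minkowski theorems (Regev & Stephens-Davidowitz, 2017; Letwin et al., 2026) count short lattice vectors, whereas our sets have no additive structure. Singer & Sudan (2022) study low-rank matrices with few values per column, which are exactly our payoff matrices. They ask for large submatrices with constant columns, a question they show to be equivalent to the log-rank conjecture.

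Our main proof borrows three ideas: observing a vector through Gaussian noise, as in stochastic localization (Eldan, 2013); bounding a conditional mean by mutual information (Russo & Zou, 2016); and Gaussian integration by parts in the manner of Stein (1972).

## 2. Notation and Preliminaries

User $i\in\{1,\dots,n\}$ has an unknown vector $u_i\in\mathbb R^d$ with $\|u_i\|\le1$. We write $N$ for the number of distinct $u_i$, and $m(x)$ for the number of distinct values among $u_1^\top x,\dots,u_n^\top x$.

Items are copies of a random vector $X$ of unknown distribution, with $\|X\|\le1$, $\mathbb E[XX^\top]\succeq\lambda I$ for some $\lambda>0$, and $\mathbb E[m(X)]\le\bar m$. Set $\|z\|_X^2=\mathbb E(z^\top X)^2$. Throughout, $X$ is *$\kappa$-sub-Gaussian* for some $\kappa\ge1$, meaning that
$$\mathbb E\cosh(z^\top X)\le\exp\big(\kappa\|z\|_X^2/2\big)\qquad\text{for all }z\in\mathbb R^d .$$
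Let $\nu\le1$ be the least number such that $\mathbb E\cosh(z^\top X)\le\exp(\nu^2\|z\|^2/2)$ for all $z$. Then one may take $\kappa=\nu^2/\lambda$. Gentile et al. (2017) also ask for $\nu^2\le\lambda^2/(8\ln4c)$. We drop this condition, which, read literally, conflicts with $\lambda\le\nu^2$.

The *$\gamma$-gap assumption*, for $0<\gamma\le2$, says that almost surely any two of the values $u_i^\top X$ are equal or differ by at least $\gamma$. We use it only where stated.

In round $t$, a user $i_t$ is selected in any way that depends only on the past. The learner sees $i_t$ and a set $C_t=\{x_{t,1},\dots,x_{t,c}\}$ of fresh independent copies of $X$. It recommends $\bar x_t\in C_t$ and observes a payoff $y_t\in[-1,1]$ with conditional mean $u_{i_t}^\top\bar x_t$. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top\bar x_t\Big).$$

A set is *$h$-separated* if its points are at distance at least $h$ from each other. The letter $C$ denotes absolute constants, and $O_\kappa$ hides factors depending only on $\kappa$. In our bounds, $\tilde O$ also hides polylogarithmic factors in $n,d,c,\bar m,T$ and $1/\lambda$.

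## 3. The Anchor Algorithm

The algorithm guesses the vectors of $k$ users, called *anchors*, who between them represent every other user on most items. Each guess yields a dictionary of possible user vectors. The choice among the guesses is left to Exp4 (Auer et al., 2002). With $M$ experts whose advice may depend on the past, Exp4 has expected regret $O(\sqrt{cT\log M})$ against each fixed expert.

Let $\epsilon$ and $C_\kappa$ be the constants of Theorem 1 below, and set
$$k=\lceil3\bar m/\epsilon\rceil,\qquad Q=(2k)^{C_\kappa},\qquad\zeta=\frac{\sqrt\lambda}{QT}.$$
Let $\mathcal N$ be a $\zeta/2$-net of the unit ball, contained in the ball, with $|\mathcal N|\le(5/\zeta)^d$. A vector $a\in\mathcal N$ *matches* a tuple $B\in\mathcal N^k$ on an item $x$ if $|(a-b)^\top x|\le\zeta$ for some $b\in B$. For a sufficiently large absolute constant $C_1$, put
$$T_0=\Big\lceil\frac9{2\epsilon^2}\log\big(2T|\mathcal N|^{k+1}\big)\Big\rceil,\qquad\tau=\Big\lceil C_1\frac{Q\log(2d)+\log(2nT)}{\epsilon\gamma^2}\Big\rceil .$$
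An expert holds vectors $w_1,\dots,w_n$ and recommends an item of $C_t$ maximizing $w_{i_t}^\top x$.

**Algorithm 1 (Anchor).** *Input:* $T,\bar m,\kappa,\lambda$, and optionally $\gamma$.

1. In each round $t\le T_0$, recommend $x_{t,1}$.
2. For each $B\in\mathcal N^k$, consider the vectors $a\in\mathcal N$ that match $B$ on at least a fraction $1-2\epsilon/3$ of these $T_0$ items. Let the dictionary $\mathcal D(B)$ be a maximal set of such vectors with pairwise distances exceeding $1/T$.
3. *If $\gamma$ is not given:* run Exp4 on the remaining rounds, with one expert for each $B$ and each $(w_1,\dots,w_n)\in\mathcal D(B)^n$.
4. *If $\gamma$ is given:* recommend $x_{t,1}$ on each user's first $\tau$ visits after round $T_0$. Run Exp4 on the other rounds, with one expert for each $B$. That expert's $w_i$ is the least-squares fit, within $\mathcal D(B)$, to the $\tau$ observations of user $i$.

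The dictionaries are built from items alone, without payoffs. The main task of the analysis is to show that they are small.

## 4. Counting Types and Regret Analysis

Everything rests on the following theorem. In the language of coding theory it is a list-recovery bound for the real linear code $a\mapsto(a^\top x)_x$. Proofs for this section are in Appendix A.

**Theorem 1.** *For every $\kappa\ge1$ there are constants $0<\epsilon\le1/(90\kappa^2)$ and $C_\kappa$ with the following property. Let $X\in\mathbb R^d$ be $\kappa$-sub-Gaussian. Let $S$ be a random set of at most $k$ real numbers, depending on $X$ in an arbitrary way. Let $\zeta\ge0$ and $Q=(2k)^{C_\kappa}$. Suppose that $A\subseteq\mathbb R^d$ satisfies*
$$\mathbb P\big(\operatorname{dist}(a^\top X,S)\le\zeta\big)\ge1-\epsilon\qquad\text{for all }a\in A,$$
*and $\|a-a'\|_X>Q\zeta$ for distinct $a,a'\in A$. Then $|A|\le(2d)^Q$.*

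The idea is as follows. If $A$ were large, it would have a subset whose points are nearly orthogonal after recentering. For a random point $a$ of this subset, we show that $Y=a^\top X$ obeys an approximate Stein identity $\mathbb E[(Y-\hat Y)\psi(Y)]\approx\mathbb E[\Gamma\,\psi'(Y)]$. Here $\hat Y$ and $\Gamma$ are, roughly, the mean and variance of $Y$ given a noisy observation of $X$. We choose for $\psi$ a smooth function that rounds its argument to $S$. The right side then nearly vanishes, while the left side is the error of predicting $Y$. Sub-Gaussianity keeps this error large, which is a contradiction.

To count types, take $\zeta=0$ and $k=\lceil\bar m/\epsilon\rceil$. Let $S=\{u_1^\top X,\dots,u_n^\top X\}$ when $m(X)\le k$, and $S=\emptyset$ otherwise. Markov's inequality verifies the hypothesis, and we obtain the answer to our question.

**Corollary 1.** *The number of user types satisfies $N\le(2d)^{(2\bar m)^{O_\kappa(1)}}$.*

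**Remark 1.** The exponent has to grow with both $\bar m$ and $\kappa$. Split the coordinates into $b$ equal blocks, and let $X$ be a normalized random sign vector supported on a uniformly chosen block. Then $X$ is $b$-sub-Gaussian. Take as users all normalized indicator vectors with $m-1$ ones in each block. Every item induces at most $m$ clusters, with gap $2/\sqrt{d(m-1)}$, and $N=\binom{d/b}{m-1}^b$.

Inserting Corollary 1 into a bound for context-independent clustering would put a large power of $d$ in front of $\sqrt T$. The slack $\epsilon$ in Theorem 1 avoids this, because it allows $S$ to consist of the values of only $k$ anchors.

**Lemma 1.** *There is a tuple $B^*\in\mathcal N^k$, obtained by rounding $k$ of the user vectors, such that the following hold with probability at least $1-1/T$ over the first $T_0$ rounds.*

*(i) For every $B$, each $a\in\mathcal D(B)$ matches $B$ on a fresh item with probability at least $1-\epsilon$, and $|\mathcal D(B)|\le(2d)^Q$.*

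*(ii) Every $u_i$ is within Euclidean distance $2/T$ of $\mathcal D(B^*)$.*

**Theorem 2.** *Let $Q=(2\bar m)^{O_\kappa(1)}$ be as in Section 3, and let the user sequence be arbitrary.*

*(a) With no gap assumption, Algorithm 1 run without $\gamma$ satisfies*
$$\mathrm{Reg}_T=\tilde O\Big(\sqrt{c\,(\bar md+Qn)\,T}\Big).$$

*(b) Under the $\gamma$-gap assumption, Algorithm 1 run with $\gamma$ satisfies*
$$\mathrm{Reg}_T=\tilde O\Big(\frac{Q\,n\,\nu}{\gamma^2}+\sqrt{c\,\bar m\,d\,T}\Big).$$

Compare (b) with (1) for fixed $\bar m$ and $\kappa$, bearing in mind that (1) is a high-probability bound and ours is in expectation. The leading term is smaller by a factor $\sqrt d$. The additive term is linear in $n$ and has lost the factor $cd^{3/2}/\lambda^2$. The next result shows that little more can be gained.

**Theorem 3.** *Let $c=2$ and let the users arrive uniformly at random. In each case below, for every algorithm there is an instance with the stated properties.*

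*(a) $X$ is uniform on $\{\pm d^{-1/2}\}^d$, so that $\kappa=1$ and $\nu=d^{-1/2}$. If $2\le m\le\min\{n,d\}$ and $T\ge md(n+d)$, then $m(X)\le m$ and $\mathrm{Reg}_T\ge\sqrt{m(n+d)T}/64$.*

*(b) $X$ is as in (a). If $\gamma\le\nu$ and $T\ge\max\{d^2,n/\gamma^2\}$, then $m(X)\le2$, the $\gamma$-gap assumption holds, and $\mathrm{Reg}_T=\Omega(n/\gamma+\sqrt{dT})$.*

*(c) $X$ is uniform on the $2d$ signed coordinate vectors. If $T\ge nd^2$, then $m(X)\le2$ and $\mathrm{Reg}_T\ge\sqrt{ndT}/32$.*

Thus, for bounded $\bar m\ge2$, $\kappa$ and $c$, Theorem 2(a) is tight up to logarithms. Theorem 2(b) is tight when $\gamma$ is of the order of $\nu$, the scale of the mean payoffs. The two item distributions in Theorem 3 both have covariance $I/d$, so no eigenvalue condition can replace sub-Gaussianity.

**Many clusters.** The power of $\bar m$ in Corollary 1 is large, and we have not tried to reduce it. Appendix B gives a different bound, which loses logarithmic factors but is linear in $\bar m$. Under the $\gamma$-gap assumption it reads
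$$\log N\le C\kappa^2\,\bar m\,\log^3(2d)\,\log(4\kappa/\gamma).$$
By Remark 1, the linear dependence on $\bar m$ cannot be improved.

## 5. Conclusions and Open Questions

For sub-Gaussian items, a bound on the number of clusters per item limits the variety of the whole population. A context-dependent clustering with boundedly many clusters is an ordinary clustering with polynomially many. Its minimax regret depends on $n+d$, where one-hot items give $nd$.

Three questions remain open. We do not know whether $\log N=O_\kappa(\bar m\log d)$, which would subsume both of our counting bounds. We do not know the right power of $\bar m$ in front of $n$ in Theorem 2. Nor do we know whether these regret bounds can be attained in polynomial time.

## A. Proofs

For Theorem 1 we may multiply $X$ and $S$ by a common independent random sign, and then change coordinates. We may therefore assume that $X$ is *standardized*: it is bounded, $\mathbb E[XX^\top]=I$, and $\mathbb Ee^{z^\top X}\le e^{\kappa\|z\|^2/2}$ for all $z$. Then $\|\cdot\|_X$ is the Euclidean norm. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for the $L_2$ and $L_4$ norms of random variables, and we use three standard facts.

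**(F1)** If a real variable $U$ has *parameter $v^2$*, meaning $\mathbb Ee^{sU}\le e^{s^2v^2/2}$ for all $s$, then $\mathbb P(|U|>t)\le2e^{-t^2/(2v^2)}$ and $\|U\|_4\le2v$.

**(F2)** For $z\ne0$, we have $\mathbb P(|z^\top X|>\|z\|_X/2)\ge1/(30\kappa^2)$. This is the Paley–Zygmund inequality combined with (F1).

**(F3)** For standardized $X$ and any random variable $F$, we have $\mathbb E\|\mathbb E[X|F]\|^2\le2\kappa I(X;F)$, where $I(\cdot\,;\cdot)$ is mutual information. Indeed, the Donsker–Varadhan inequality gives $z^\top\mathbb E[X|F]\le\mathrm{KL}(P_{X|F}\|P_X)+\kappa\|z\|^2/2$. Take $z=\mathbb E[X|F]/\kappa$ and average.

We begin with lists whose points are well separated.

**Lemma 2.** *Let $\epsilon_0>0$ be sufficiently small in terms of $\kappa$ alone, and let $0<h\le\epsilon_0$. Let $X$ be standardized, let $S\subset\mathbb R$ be a random finite $h$-separated set, and let $A$ be a $1/4$-separated subset of the unit ball. If*
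$$\mathbb P\big(\operatorname{dist}(a^\top X,S)\le\epsilon_0h\big)\ge1-\epsilon_0\qquad\text{for all }a\in A,$$
*then $\log|A|\le h^{-115}\log(2d)$.*

*Proof.* Assume $A\neq\emptyset$, and set
$$\delta=\epsilon_0^{1/4}h,\qquad\Omega=h^{-6},\qquad\beta=h^{-9},\qquad\rho=h^{48},\qquad q=\rho e^{-\beta^2}.$$

*Step 1: passing to a spread-out subset.* Start from the set $A$ and the center $o=0$. Suppose that, for some unit vector $v$, more than a fraction $q/(2d)$ of the current points satisfy $v^\top(a-o)>\rho$. Keep only these points, and replace $o$ by $o+\rho v$. The squared distance of each remaining point to the center falls by at least $\rho^2$. Hence the process stops after at most $\rho^{-2}$ steps, at a set $A_1$ with
$$|A_1|\ge(q/2d)^{1/\rho^2}|A|.\tag{2}$$
Translate $A_1$ by $-o$ and $S$ by $-o^\top X$. The hypotheses of the lemma continue to hold for $A_1$.

For a nonzero linear subspace $V$, let $A_V=\{a\in A_1:\operatorname{dist}(a,V)\le\delta\}$. Fix a subspace $V$ maximizing $|A_V|/\dim V$, and let $r=\dim V$. Comparison with $\mathbb R^d$ gives $|A_V|\ge r|A_1|/d$. We will show that $|A_V|=1$. Then $|A_1|\le d$, and (2) proves the lemma.

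Suppose instead that $|A_V|\ge2$. From now on, $a$ is uniform on $A_V$ and independent of all other variables. The stopping rule gives
$$\mathbb P(|v^\top a|>\rho)\le q/r\qquad\text{whenever }\|v\|\le1.\tag{3}$$
If $1\le\dim V'\le r/2$, the choice of $V$ gives $|A_{V'}|\le|A_V|/2$, and so
$$\mathbb E\operatorname{dist}(a,V')^2\ge\delta^2/2.\tag{4}$$
At most one point of $A_V$ has norm below $1/8$, so $\mathbb E\|a\|^2\ge1/128$. Summing (3) over an orthonormal basis of $V$ gives $\mathbb E\|a\|^2\le\delta^2+r\rho^2+q$. Therefore
$$r\ge1/(256\rho^2).\tag{5}$$

*Step 2: a smooth rounding function.* Let $L$ be obtained by rounding the points of $S\cap[-1/h,1/h]$ to the nearest multiples of $h^2$. The random set $L$ is $h/2$-separated, has at most $9h^{-2}$ points, and has entropy at most $5h^{-3}$.

Fix a $C^\infty$ function $\chi$ supported in $[-1/4,1/4]$, with $\chi(y)=y$ on $[-1/8,1/8]$. Write
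$$f(y)=h\sum_{s\in L}\chi\Big(\frac{y-s}h\Big)=\int\hat f(\omega)e^{i\omega y}\,d\omega .$$
The supports of the summands do not overlap, and $y-f(y)=s$ whenever $s\in L$ and $|y-s|\le h/8$. For every value of $L$,
$$|\hat f(\omega)|\le|L|h^2|\hat\chi(h\omega)|\le C(1+h|\omega|)^{-3}.\tag{6}$$
The integral of the right side of (6) is at most $h^{-2}$. Also, $\int_{|\omega|>\Omega}(1+|\omega|)|\hat f(\omega)|\,d\omega\le C/(h^3\Omega)\le h^2$. So the real function
$$\psi(y)=y-\int_{-\Omega}^\Omega\hat f(\omega)e^{i\omega y}\,d\omega,$$
which is determined by $L$, satisfies
$$|\psi(y)-y|\le Ch\ \text{ and }\ |\psi'(y)|\le C\qquad\text{for all }y,\tag{7}$$
$$|\psi(y)-s|\le h^2\ \text{ and }\ |\psi'(y)|\le h^2\qquad\text{if }s\in L,\ |y-s|\le h/8.\tag{8}$$

Let $Y=a^\top X$ and $\tilde Y=(P_Va)^\top X$, where $P_V$ is the orthogonal projection onto $V$. Fix $a$. Then $Y-\tilde Y$ has parameter $\kappa\delta^2$. Each of the events
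$$\operatorname{dist}(Y,S)\le\epsilon_0h,\qquad|Y|\le1/(2h),\qquad|Y-\tilde Y|\le h/16$$
fails with probability at most $\epsilon_0$, by the hypothesis, Chebyshev's inequality and (F1), respectively. When all three hold, some $s\in L$ has $|Y-s|\le2\epsilon_0h$ and $|\tilde Y-s|\le h/8$, so (8) applies. Otherwise we use (7). For every fixed $a$ this gives
$$\|\psi(\tilde Y)-Y\|_2\le3\epsilon_0h+Ch\sqrt{3\epsilon_0}+2\sqrt\kappa\,\delta\,(3\epsilon_0)^{1/4}\le\frac\delta4,\qquad\|\psi'(\tilde Y)\|_2\le C\sqrt{\epsilon_0}.\tag{9}$$

*Step 3: a noisy observation of $X$.* Let $\Sigma=\mathbb E[aa^\top]$. Let $e_1,\dots,e_r$ be an orthonormal basis of $V$ consisting of eigenvectors of $P_V\Sigma P_V$, with eigenvalues $\mu_1\ge\dots\ge\mu_r$. Write $a_j=e_j^\top a$, and note that $\mu_j\le1/j$.

Put $b_j=\delta^2+\sum_{i\ge j}\mu_i$. Choose $\ell$ maximizing $jb_j$ over $1\le j\le r/2$, and set
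$$\sigma^2=b_\ell,\qquad p=\ell/(20\kappa).$$
Since $\sigma^2\le2$ and $\ell\sigma^2\ge\lfloor r/2\rfloor\delta^2$, we have
$$p\ge r\delta^2/(120\kappa)\ge h^3r.\tag{10}$$
For $j\le\ell$ we have $(j/2)\mu_j\le b_{\lceil j/2\rceil}\le2\ell\sigma^2/j$, that is,
$$\mu_j\le4\ell\sigma^2/j^2.\tag{11}$$

Let $G\in\mathbb R^r$ be an independent standard Gaussian vector, and define
$$Z_j=e_j^\top X+\frac jp\,G_j\quad(1\le j\le r),\qquad F=(L,Z),$$
$$\hat X=\mathbb E[X|F],\qquad\hat Y=a^\top\hat X,\qquad D=\mathbb E(Y-\hat Y)^2 .$$
By the capacity bound for Gaussian channels, followed by (5) and (10),
$$I(X;F)\le\frac12\sum_{j\ge1}\log\Big(1+\frac{p^2}{j^2}\Big)+5h^{-3}\le\frac\pi2p+5h^{-3}\le2p .$$
The matrix $K=\mathbb E[\hat X\hat X^\top]$ satisfies $0\preceq K\preceq I$, and (F3) gives
$$\operatorname{tr}K\le4\kappa p=\ell/5\le\ell-1.\tag{12}$$
Hence $D=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma K)$ is at least the sum of all but the $\ell-1$ largest eigenvalues of $\Sigma$. This sum is at least $\delta^2/2$ by (4), and at least $\sum_{j\ge\ell}\mu_j$ by eigenvalue interlacing. Thus
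$$\delta^2\le2D,\qquad\sigma^2\le3D.\tag{13}$$

Next we bound $\Gamma=\operatorname{Cov}(Y,\tilde Y\mid a,F)$. Fix $a$, and let
$$Y^*=\sum_{j\le p}a_jZ_j,\qquad v_a^2=\delta^2+\sum_ja_j^2\min\{1,j^2/p^2\}.$$
The variable $Y^*$ is determined by $F$, and both $Y-Y^*$ and $\tilde Y-Y^*$ have parameter $\kappa v_a^2$. By the Cauchy–Schwarz and Jensen inequalities and (F1),
$$\|\Gamma\|_2\le\|Y-Y^*\|_4\|\tilde Y-Y^*\|_4\le4\kappa v_a^2.\tag{14}$$
Averaging over $a$, and using (11) and (13),
$$\mathbb Ev_a^2\le\sigma^2+4\ell\sigma^2\sum_{j\ge1}\min\{j^{-2},p^{-2}\}\le\sigma^2\Big(1+\frac{8\ell}p\Big)\le483\kappa D.\tag{15}$$

*Step 4: a Stein identity.* Let $\alpha=(ja_j/p)_{j\le r}$, so that $\sum_ja_jZ_j=\tilde Y+\alpha^\top G$. The real variable
$$\Psi=\sum_ja_jZ_j-\int_{-\Omega}^\Omega\hat f(\omega)\exp\Big(i\omega\sum_ja_jZ_j+\frac{\omega^2\|\alpha\|^2}2\Big)d\omega$$
is determined by $(a,F)$. Therefore $\mathbb E[(Y-\hat Y)\Psi]=0$. Expand it as
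$$\Psi=\psi(\tilde Y)+\psi'(\tilde Y)\,\alpha^\top G+\xi,$$
where
$$\xi=-\int_{-\Omega}^\Omega\hat f(\omega)e^{i\omega\tilde Y}\xi_\omega(a)\,d\omega,\qquad\xi_\omega(a)=e^{i\omega\alpha^\top G+\omega^2\|\alpha\|^2/2}-1-i\omega\alpha^\top G .$$
Given $(a,X,S)$, the last two terms of $\Psi$ have mean zero, so they are orthogonal to $Y$.

By Bayes' formula, $\hat Y$ is a smooth function of $Z$, with bounded derivatives
$$\partial\hat Y/\partial Z_j=(p/j)^2\operatorname{Cov}(Y,e_j^\top X\mid a,F).$$
Integrating by parts in $G$, with $(a,X,S)$ fixed, gives $\mathbb E_G[\hat Y\alpha^\top G]=\mathbb E_G[\Gamma]$. We conclude that
$$\mathbb E[(Y-\hat Y)\psi(\tilde Y)]=\mathbb E[\Gamma\psi'(\tilde Y)]+\mathbb E[\hat Y\xi].\tag{16}$$

Since $\mathbb E[(Y-\hat Y)Y]=D$, (9) and (13) show that the left side is at least $D-\sqrt D\,\delta/4\ge D/2$. By (9), (14) and (15), the first term on the right is at most $C\kappa^2\sqrt{\epsilon_0}\,D\le D/4$. Hence
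$$\mathbb E[\hat Y\xi]\ge D/4\ge\delta^2/8.\tag{17}$$

*Step 5: the remainder is too small for (17).* Let $a'$ be an independent copy of $a$, with corresponding vector $\alpha'$. Fix $|\omega|\le\Omega$, and let $t=\omega^2\alpha^\top\alpha'$. A direct Gaussian computation gives
$$\mathbb E_G\big[\xi_\omega(a)\overline{\xi_\omega(a')}\big]=e^t-1-t\ge0.$$
Therefore, for every value of $(X,S)$,
$$\mathbb E_G\big\|\mathbb E_a[a\,e^{i\omega\tilde Y}\xi_\omega(a)]\big\|^2\le\mathbb E\big[|a^\top a'|\,(e^t-1-t)\big].\tag{18}$$

By (10), $|\omega|r/p\le\beta$. So $t=\beta^2a^\top Wa'$, where $W=\sum_jw_je_je_j^\top$ with $0\le w_j\le(j/r)^2$. In particular $|t|\le\beta^2$, and
$$\mathbb Et^2=\beta^4\sum_jw_j^2\mu_j^2\le\beta^4\sum_{j\le r}\frac{j^2}{r^4}\le\frac{\beta^4}r .$$
Apply (3) with $v=a'$ and with $v=Wa'$. Outside an event of probability $2q/r$, we have $|a^\top a'|\le\rho$ and $|t|\le\beta^2\rho\le1$, and then $e^t-1-t\le t^2$. On the exceptional event, the integrand in (18) is at most $e^{\beta^2}$. The right side of (18) is thus at most
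$$\frac{\rho\beta^4+2qe^{\beta^2}}r\le\frac{4h^{12}}r .$$
Minkowski's inequality and (6) give $(\mathbb E\|\mathbb E_a[a\xi]\|^2)^{1/2}\le2h^4/\sqrt r$. By (12), $\mathbb E\|\hat X\|^2\le r$. Consequently
$$\mathbb E[\hat Y\xi]=\mathbb E\big[\hat X^\top\mathbb E_a[a\xi]\big]\le2h^4<\delta^2/8,$$
which contradicts (17). $\square$

**Proof of Theorem 1.** Take $X$ standardized and, without loss of generality, $A$ finite. Choose $\epsilon_0\le1/(15\kappa^2)$ as in Lemma 2, and set
$$\epsilon=\epsilon_0/6,\qquad J=\lceil\log_2(2k)/\epsilon\rceil,\qquad\theta=\epsilon^{J+1}.$$
Since $1/\theta=(2k)^{O_\kappa(1)}$, we may require $Q\ge1/\theta$.

*One scale.* Let $A'$ be a $1/4$-separated subset of the unit ball such that $\mathbb P(\operatorname{dist}(a^\top X,S)\le\theta)\ge1-\epsilon$ for every $a\in A'$. We bound $|A'|$.

For $s\in S$, let $n_j(s)$ count the points of $S$ within distance $\epsilon^j$ of $s$. Call $s$ *$j$-isolated* if $n_{j+1}(s)>n_j(s)/2$. A given $s$ fails to be $j$-isolated for at most $\log_2k\le\epsilon J$ values of $j$. Apply this to the point of $S$ nearest to $a^\top X$, and average over $j$. We find that for each $a\in A'$ there is $j\in\{1,\dots,J\}$ such that, with probability at least $1-2\epsilon$, a $j$-isolated point lies within $\theta$ of $a^\top X$. Fix a value of $j$ that serves at least $|A'|/J$ of the vectors $a$, and let $h=\epsilon^j/2$.

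Two $j$-isolated points cannot satisfy $2\epsilon^{j+1}<|s-s'|\le h$. Otherwise we would have $n_{j+1}(s)+n_{j+1}(s')\le\min\{n_j(s),n_j(s')\}$, contrary to the definition. Let $S'$ be a maximal $h$-separated set of $j$-isolated points, chosen greedily from left to right. Every $j$-isolated point is then within $2\epsilon^{j+1}$ of $S'$. As $\theta+2\epsilon^{j+1}\le\epsilon_0h$, Lemma 2 applies with $S'$. It gives $|A'|\le N_1$, where
$$\log N_1=\log J+(2/\epsilon^J)^{115}\log(2d)=(2k)^{O_\kappa(1)}\log(2d).$$

*All scales.* Consider a subset of $A$ with diameter $R>0$, so that $\zeta\le\theta R$. Translate one of its points to the origin and rescale by $1/R$, transforming $S$ accordingly. The one-scale bound shows that a maximal $R/4$-separated subset has at most $N_1$ points. So our subset splits into at most $N_1$ parts of diameter at most $R/2$. Repeating this $O_\kappa(1)$ times splits it into at most $N_2=N_1^{O_\kappa(1)}$ parts of diameter at most $R\sqrt\epsilon/16$. Split $A$ recursively in this way until only singletons remain.

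We bound the depth of the recursion. Let $A^{(1)}\supset\dots\supset A^{(H)}$ be a chain of successive parts, none a singleton, with diameters $R_1,\dots,R_H$. Pick $a\in A^{(H)}$, and pick $a^{(j)}\in A^{(j)}$ with $R_j/2\le\|a^{(j)}-a\|\le R_j$. By (F2), Chebyshev's inequality and the hypothesis, for each $j$ the event
$$R_j/4<|(a^{(j)}-a)^\top X|\le R_j/\sqrt\epsilon\qquad\text{and}\qquad\operatorname{dist}\big((a^{(j)})^\top X,S\big)\le R_j/8$$
has probability at least $1/(30\kappa^2)-2\epsilon\ge\epsilon$. On this event, $S$ contains a point whose distance from $a^\top X$ lies in $(R_j/8,\,2R_j/\sqrt\epsilon\,]$. These $H$ intervals are disjoint, so $H\epsilon\le\mathbb E|S|\le k$. Hence $|A|\le N_2^{k/\epsilon}\le(2d)^Q$ for a suitable $C_\kappa$. $\square$

We now return to the original coordinates.

**Proof of Lemma 1.** Choose anchors greedily. As long as some user's value $u_i^\top X$ differs from the values of all current anchors with probability greater than $\epsilon/3$, add that user. Each addition raises the expected number of distinct anchor values by more than $\epsilon/3$, and this expectation is at most $\bar m$. So at most $k$ anchors are chosen. Repeat some of them if necessary, and round them to $\mathcal N$ to obtain $B^*$. The rounding of every $u_i$ then matches $B^*$ with probability at least $1-\epsilon/3$.

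By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the empirical matching frequency of every pair $(a,B)$ is within $\epsilon/3$ of its mean. Work on this event. Each $a\in\mathcal D(B)$ matches $B$ with probability at least $1-\epsilon$. Distinct $a,a'\in\mathcal D(B)$ satisfy $\|a-a'\|_X>\sqrt\lambda/T=Q\zeta$. Theorem 1 with $S=\{b^\top X:b\in B\}$ now gives (i).

The rounding of $u_i$ is one of the vectors considered for $\mathcal D(B^*)$. By maximality it lies within $1/T$ of $\mathcal D(B^*)$, which gives (ii). $\square$

**Proof of Theorem 2.** The first phase costs at most $2\min\{T_0,T\}\le2\sqrt{T_0T}=\tilde O(\sqrt{\bar mdT})$. Failure of the event in Lemma 1 costs at most $2$ in expectation, so we condition on that event.

(a) The logarithm of the number of experts is at most $kd\log(5/\zeta)+nQ\log(2d)$. One expert has $\|w_i-u_i\|\le2/T$ for all $i$, and its total regret is at most $4$. The guarantee for Exp4 completes the proof.

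(b) There are at most $n\tau$ exploration rounds in step 4. Each costs at most
$$2\,\mathbb E\max_{j\le c}|u_{i_t}^\top x_{t,j}|\le2\nu\sqrt{2\log(2c)}.$$
Exp4 has $|\mathcal N|^k$ experts, so its regret against $B^*$ is $\tilde O(\sqrt{c\bar mdT})$. It remains to show that expert $B^*$ has regret $O(1)$. We may assume $\tau\le T$, since otherwise Exp4 is never used.

For $\|w\|\le1$, consider the excess loss $(w^\top x-y)^2-(u_i^\top x-y)^2$ in an exploration round of user $i$. It is bounded by $4$ in absolute value. Its conditional mean is $\|w-u_i\|_X^2$, and its conditional second moment is at most $16\|w-u_i\|_X^2$. Apply Bernstein's inequality for martingales, with a union bound over the users and over $\mathcal D(B^*)$, and use Lemma 1(ii). With probability at least $1-1/T$, every fit $w_i$ computed by expert $B^*$ satisfies
$$\|w_i-u_i\|_X^2\le C\Big(\frac1{T^2}+\frac{Q\log(2d)+\log(2nT)}\tau\Big)\le\frac{\epsilon\gamma^2}4 .$$

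Fix such a $w_i$, and draw a fresh item $X$. By Lemma 1(i) and Chebyshev's inequality, with probability at least $1-2\epsilon$ we have both
$$|(w_i-u_j)^\top X|\le3\zeta/2\ \text{ for some anchor }j,\qquad|(w_i-u_i)^\top X|\le\gamma/2 .$$
Since $\zeta\le1/\tau<\gamma/3$, these imply $|(u_i-u_j)^\top X|<\gamma$. The gap assumption then forces $u_i^\top X=u_j^\top X$. Thus $|(w_i-u_i)^\top X|\le3\zeta/2$ with probability at least $1-2\epsilon>1-1/(30\kappa^2)$. By (F2), $\|w_i-u_i\|_X\le3\zeta$, whence $\|w_i-u_i\|\le3/T$. So expert $B^*$ loses at most $6/T$ per round. $\square$

**Proof of Theorem 3.** Divide the users into $g\le n$ groups of size at most $2n/g$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_g\in\{\pm1\}^s$, where $s\le d$, and $s=d$ in case (c). For $\Delta\le d^{-1/2}$, give the users of group $j$ the vector $\Delta\sqrt{d/s}\,(\sigma_j,0)$, which has norm at most $1$. Payoffs take values in $\{\pm1\}$. Since $\mathbb E[XX^\top]=I/d$, every user has $\|u_i\|_X=\Delta$.

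A $\pm1$ variable of mean $\mu$ has divergence at most $\mu^2$ from a fair sign. Also, $\mathbb E(u_{i_t}^\top\bar x_t)^2\le2\Delta^2$. By the chain rule, the history before round $t$ carries at most $2(t-1)\Delta^2$ nats of information about $(\sigma_1,\dots,\sigma_g)$. Applying (F3) to this sign vector, the posterior means satisfy
$$\sum_j\mathbb E\|\hat\sigma_j\|^2\le4(t-1)\Delta^2.$$
Each group arrives with probability at most $2/g$. So the posterior mean $\hat u$ of $u_{i_t}$ has $\mathbb E\|\hat u\|_X^2\le8(t-1)\Delta^4/(gs)$. The expected payoff of the learner is therefore at most
$$\mathbb E\max_{j\le2}\hat u^\top x_{t,j}=\tfrac12\mathbb E|\hat u^\top(x_{t,1}-x_{t,2})|\le2\Delta^2\sqrt{(t-1)/(gs)} .$$

The better item has expected payoff $\frac12\mathbb E|u_{i_t}^\top(x_{t,1}-x_{t,2})|\ge\Delta/2$. In case (c) this is a direct computation. For sign vectors it follows from Khintchine's inequality $\mathbb E|U|\ge\|U\|_2/\sqrt2$ for Rademacher sums $U$ (Szarek, 1976). Hence every round $t\le1+gs/(64\Delta^2)$ has expected regret at least $\Delta/4$.

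If $T\ge gsd/64$, we may take $\Delta=\frac18\sqrt{gs/T}$. Some realization of the signs then gives
$$\mathrm{Reg}_T\ge\sqrt{gsT}/32.\tag{19}$$

For (a), use (19) with the better of $(g,s)=(n,m-1)$ and $(g,s)=(m,d)$. Both have $m(X)\le m$, and $\max\{n(m-1),md\}\ge m(n+d)/4$.

For (b), the choice $(g,s)=(1,d)$ in (19) gives $\sqrt{dT}/32$. The choice $(g,s)=(n,1)$ with $\Delta=\gamma/2$ has gap $\gamma$, and gives regret at least $\frac n{16\gamma^2}\cdot\frac\gamma8$.

For (c), use (19) with $(g,s)=(n,d)$. All mean payoffs equal $\pm\Delta$, so $m(X)\le2$. $\square$

## B. A Bound Linear in the Number of Clusters

Up to logarithmic factors, the expected number of clusters bounds the doubling dimension of the population.

**Theorem 4.** *Any set of user vectors with $\|\cdot\|_X$-diameter $R$ can be split into at most $\exp(C\kappa^2\bar m\log^3(2d))$ parts of diameter at most $R/2$. Consequently, under the $\gamma$-gap assumption,*
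$$\log N\le C\kappa^2\bar m\log^3(2d)\log(4\kappa/\gamma).$$

Let $X$ be standardized, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. We use three classical results.

- **Talagrand's comparison theorem** (Vershynin, 2018, Section 8.6). For every seminorm $|\cdot|$ on $\mathbb R^d$, we have $(\mathbb E|X|^2)^{1/2}\le C\sqrt\kappa\,\mathbb E|G|$.
- **Pisier's $K$-convexity bound** (Pisier, 1989, Chapter 2). Let $|\cdot|$ be a norm on $\mathbb R^d$, and let $\phi:\mathbb R^d\to\mathbb R^d$ be measurable with $|\phi|\le1$. Then $M=\mathbb E[\phi(G)G^\top]$ satisfies $\mathbb E|MG|\le C\log(2d)$.
- **Sudakov's inequality** (Vershynin, 2018, Section 7.4). A finite $h$-separated set $A$ satisfies $h\sqrt{\log|A|}\le C\,\mathbb E\max_{a\in A}a^\top G$.

The next lemma follows from the first two by trace duality, and we claim no novelty for it. Pisier (2017) combines similar tools in the study of Sidon systems.

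**Lemma 3.** *Every seminorm on $\mathbb R^d$ satisfies $\mathbb E|G|\le C\sqrt\kappa\log(2d)\,(\mathbb E|X|^2)^{1/2}$.*

*Proof.* By approximation, assume that $|\cdot|$ is a norm, with dual norm $|\cdot|_*$. Choose a measurable $\phi$ with $|\phi(g)|_*\le1$ and $\phi(g)^\top g=|g|$. Let $M=\mathbb E[\phi(G)G^\top]$. Then
$$\mathbb E|G|=\operatorname{tr}M=\mathbb E[X^\top MX]\le(\mathbb E|X|^2)^{1/2}(\mathbb E|MX|_*^2)^{1/2}.$$
By Talagrand's theorem, the last factor is at most $C\sqrt\kappa\,\mathbb E|MG|_*$. By Pisier's bound, this is at most $C\sqrt\kappa\log(2d)$. $\square$

**Proof of Theorem 4.** Let $A$ be the given set, translated to contain $0$, and assume $R>0$. Define the seminorm $|x|_A=\max_{a\in A}|a^\top x|$.

We start with the usual dimension count of the polynomial method (compare Singer & Sudan, 2022, Lemma 2.8). Polynomials on $\mathbb R^d$ of degree less than $j$ form a space of dimension at most $(d+1)^{j-1}$. So there is $A_j\subseteq A$, with $|A_j|\le(d+1)^{j-1}$, such that any of these polynomials vanishing on $A_j$ vanishes on $A$.

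If $m(x)\le j$, then every value of $a^\top x$ on $A$ is attained on $A_j$. Indeed, suppose that a value $s$ were missed. The product of $a^\top x-s'$ over the other values $s'$ would have degree less than $j$, and would vanish on $A_j$ but not on $A$. Hence $|x|_A$ is attained on $A_{m(x)}$.

Each $a\in A$ has $\|a\|\le R$, so $\mathbb E\exp((a^\top X)^2/(4\kappa R^2))\le\sqrt2$. Summing over the possible values $j$ of $m(X)$ and over $A_j$,
$$\mathbb E\exp\Big(\frac{|X|_A^2}{4\kappa R^2}-m(X)\log(2d+2)\Big)\le\sqrt2\sum_{j\ge1}\frac{(d+1)^{j-1}}{(2d+2)^j}\le1 .$$
Jensen's inequality gives $\mathbb E|X|_A^2\le4\kappa R^2\bar m\log(2d+2)$. By Lemma 3,
$$\mathbb E\max_{a\in A}a^\top G\le C\kappa R\sqrt{\bar m}\,\log^{3/2}(2d).$$
Applying Sudakov's inequality to a maximal $R/4$-separated subset of $A$ proves the first claim.

Under the gap assumption, (F2) shows that distinct types satisfy $\|u_i-u_j\|_X^2\ge\gamma^2/(30\kappa^2)$. The whole population has diameter at most $2$. After $O(\log(4\kappa/\gamma))$ rounds of splitting, every part therefore contains a single type. $\square$
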